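# How Many Radial Profiles Does an Equivariant Volterra Filter Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The rotation equivariant filter of Reisert and Burkhardt describes a pixel neighborhood with one radial profile per angular frequency. This description is incomplete, but neighborhoods overlap. We determine how much the overlap recovers. In dimension $d\ge2$, filters of this type approximate all Volterra filters of order $m$ exactly when $m<d$. For $m\ge d$ we characterize the approximable filters by differential equations. In the $O(d)$-equivariant case these are given by the minors of a distance matrix. We then allow arbitrary radial profiles. For $m\ge d$, the number needed to reproduce all equivariant filters of order $m$ on polynomial images of degree $L$ is of exact order $L^{1-d/(m+1)}$. Equally spaced thin rings attain this order, whereas Laguerre–Gauss profiles need order $L$.

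**Keywords:** equivariance, Volterra series, steerable filters, matrix kernels, invariant theory, zero estimates

## 1. Introduction

Many nonlinear image filters work in three steps. They expand each neighborhood in a bank of functions, transform the coefficients, and superimpose the resulting neighborhoods. Reisert and Burkhardt (2007, Section 5.2) learn the middle step with a group integration matrix kernel (GIM-kernel), and so obtain a rotation equivariant Volterra filter. Their bank consists of the functions $z^ne^{-\lambda|z|^2}$. The design was developed further by Reisert et al. (2007) and, in three dimensions, by Schlachter et al. (2010).

This bank contains a single radial profile for each angular frequency, so most information about a neighborhood is discarded. On the other hand, each output pixel receives contributions from many neighborhoods. Which filters can be learned in this way, and how many profiles would be needed to learn the others?

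We give two answers. Theorem 3.4 characterizes the Volterra filters that this bank can approximate, with any continuous nonlinearity. For example, the map $I\mapsto I^2$ can be approximated on volumes but not on planar images. Theorem 4.1 treats arbitrary profiles and shows that the number needed at order $m$ and polynomial resolution $L$ is

$$1\quad\text{if }m<d,\qquad\qquad \Theta\big(L^{1-d/(m+1)}\big)\quad\text{if }m\ge d.$$

A complete description of each neighborhood needs order $L$ profiles. For quadratic filters in the plane, the overlap reduces this to $L^{1/3}$.

Radial profiles are also a design choice in steerable networks (Worrall et al., 2017; Weiler et al., 2018), and Andrearczyk et al. (2020) compare different choices experimentally. The universality theorem of Yarotsky (2022) uses all mixed derivatives of a smoothed image, that is, full radial resolution. The closest theoretical work is that of Pacini et al. (2025), who describe the closures of shallow invariant networks for finite groups by differential equations. The underlying duality is classical for ridge functions (Lin and Pinkus, 1993), and we use it as well. We know of no earlier description of the range of the present filter, and of no earlier sharp bound on the number of profiles.

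Section 2 sets up the model. Section 3 treats the original bank and Section 4 general profiles. Section 5 gives two applications, and Section 6 concludes.

## 2. Steerable Volterra Filters

We first fix the class of filters. After a heuristic count, we reduce the question of completeness to one about polynomials.

### 2.1 Preliminaries and Notation

Throughout, $d\ge2$, $m\ge1$ and $N=m+1$. Images are real functions on $\mathbb R^d$. A *bank with $q$ profiles* is the real span $\mathcal B$ of the functions

$$R_{\ell,j}(|y|)\,Y(y/|y|),\qquad \ell\ge0,\quad 1\le j\le q,$$

where $Y$ runs through the spherical harmonics of degree $\ell$. The profiles $R_{\ell,j}$ are arbitrary bounded measurable functions that decay faster than every power.

A *$\mathcal B$-filter* is given by finitely many $b_1,\dots,b_n\in\mathcal B$ and a function $\mathbf f:\mathbb R^n\to\mathbb R^n$:

$$[\mathbf x_c]_j=\int I(y)\,b_j(y-c)\,dy,\qquad F(I)(y_0)=\sum_j\int[\mathbf f(\mathbf x_c)]_j\,b_j(y_0-c)\,dc. \tag{1}$$

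We put no bound on $n$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. The *harmonic bank* $\mathcal B_0=\{h\gamma: h\text{ a harmonic polynomial}\}$ has one profile. We call its filters *harmonic*. For $d=2$, after rescaling and separating real and imaginary parts, this is the construction of Reisert and Burkhardt on the continuous plane.

A *Volterra filter of order $m$* is a map

$$F_\nu(I)(y_0)=\int\prod_{i=1}^m I(y_0+z_i)\,d\nu(z_1,\dots,z_m).$$

Here $\nu$ is a signed measure, symmetric in the $z_i$, with finite absolute moments of all orders. The filter is *$\mathcal G$-equivariant* if $\nu$ is invariant under the closed subgroup $\mathcal G\subset O(d)$.

We write $\mathbf y=(y_0,\dots,y_m)$ for a configuration of $N$ points and regard $T\in\mathcal B^{\otimes N}$ as a function of $\mathbf y$. By a change of variables, the filters (1) in which $\mathbf f$ is a homogeneous polynomial of degree $m$ are exactly

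$$F_T(I)(a)=\int T(\mathbf y)\prod_{i=1}^m I(a+y_i-y_0)\,d\mathbf y. \tag{2}$$

**Remark 2.1** Our negative results do not assume that $\mathbf f$ is equivariant. In the positive results, if the target is $\mathcal G$-equivariant, we may average $T$ over $\mathcal G$ without increasing the error. If the $b_j$ form an orthonormal basis of a $\mathcal G$-stable space, the resulting $\mathbf f$ is an equivariant homogeneous polynomial. By Lemma 2.6 of Reisert and Burkhardt (2007), it is a finite expansion in the GIM-kernel of $\langle\mathbf x|\mathbf x'\rangle^m$.

### 2.2 Motivation

Suppose that the profiles are $q$ thin rings. An output position $y_0$ is coupled to input positions $y_1,\dots,y_m$ only if all $N$ points lie on rings around a common center. For each of the $q^N$ choices of rings, this imposes $N$ equations on the $d$ coordinates of the center.

For $N\le d$ we expect no algebraic restriction on the points. For $N>d$ the filter sees $q^N$ sets of codimension $N-d$. A polynomial of degree $L$ should be able to vanish on about $L^{N-d}$ such sets, which suggests $q^N\approx L^{N-d}$. This count is only a guide and is not used in the proofs.

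### 2.3 Completeness and Invisible Polynomials

We measure resolution by exactness on polynomial images.

**Definition 2.2** *A bank $\mathcal B$ is $(m,L)$-complete if every $O(d)$-equivariant Volterra filter of order $m$ agrees, on all polynomial images of degree at most $L$, with a $\mathcal B$-filter whose $\mathbf f$ is smooth with all derivatives of polynomial growth.*

Expansions in polynomial or Gaussian GIM-kernels satisfy the condition on $\mathbf f$.

Let $\mathcal U$ be the ring of real polynomials in $\mathbf y$ that are invariant under a common translation of all points. Let $\mathcal U_L$ be its subspace of degree at most $L$. We call $u\in\mathcal U$ *invisible* if $\int uT\,d\mathbf y=0$ for all $T\in\mathcal B^{\otimes N}$.

**Lemma 2.3**

*a) If $\mathcal U_{mL}$ contains no nonzero invisible polynomial, then every Volterra filter of order $m$ agrees with some $F_T$ on the polynomial images of degree at most $L$.*

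*b) If $\mathcal U_L$ contains a nonzero invisible polynomial that is invariant under $O(d)$ and under permutations of $y_1,\dots,y_m$, then $\mathcal B$ is not $(m,L)$-complete.*

**Proof** For a), the functionals $u\mapsto\int uT$ separate the points of the finite dimensional space $\mathcal U_{mL}$, so they exhaust its dual. Choose $T$ with $\int uT=\int u(0,\mathbf z)\,d\nu$ on this space. Insert $u=\prod_{i=1}^m I(a+y_i-y_0)$ and use (2).

For b), let $u$ be such a polynomial. By polarization, $u(0,\mathbf z)=\sum_r\alpha_r\prod_i I_r(z_i)$ with finitely many polynomial images $I_r$ of degree at most $L$. Hence

$$\sum_r\alpha_rF_T(I_r)(0)=\int uT=0\qquad\text{for all }T.$$

For a filter $F$ as in Definition 2.2, differentiation under the integral shows that $I\mapsto\partial_t^mF(tI)|_{t=0}$ has the form (2). So if $F$ agrees with $F_\nu$ on these images and their multiples, then $\sum_r\alpha_rF_\nu(I_r)(0)=0$. But this sum is positive for the invariant measure $d\nu=u(0,\mathbf z)e^{-|\mathbf z|^2}d\mathbf z$. ■

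## 3. The Range of Harmonic Filters

We pass to frequency variables $\mathbf k=(k_0,\dots,k_m)$ and write $|\mathbf k|^2=\sum_{i=0}^m|k_i|^2$. Let $Z$ be the subspace $\sum_i k_i=0$, with coordinates $k_1,\dots,k_m$. The *symbol* of $F_\nu$ is the smooth function

$$s(\mathbf k)=e^{|\mathbf k|^2/2}\int e^{\mathbf i\sum_{j=1}^m k_j\cdot z_j}\,d\nu,\qquad \mathbf k\in Z.$$

Let $\mathcal H$ be the space of real polynomials in $N$ vector arguments that are harmonic in each argument. For harmonic $h$ we have the classical identity $h(-\partial)\gamma=h\gamma$. Hence the elements of $\mathcal B_0^{\otimes N}$ are the functions $T=t(-\partial)\gamma^{\otimes N}$ with $t\in\mathcal H$, and

$$\int T(\mathbf y)\,e^{\mathbf i\mathbf k\cdot\mathbf y}\,d\mathbf y=t(\mathbf i\mathbf k)\,e^{-|\mathbf k|^2/2}. \tag{3}$$

By (2), the symbol of $F_T$ is $t(\mathbf i\mathbf k)|_Z$, symmetrized in $k_1,\dots,k_m$.

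### 3.1 The Ideal of Obstructions

For $u\in\mathcal U$, the operator $u(\partial)$ is a polynomial in the derivatives $\partial_{k_i}-\partial_{k_0}$, which are tangent to $Z$. It acts on functions on $Z$ as $u(0,\partial_{k_1},\dots,\partial_{k_m})$. Put

$$\mathcal Q=(|y_0|^2,\dots,|y_m|^2)\subset\mathbb R[\mathbf y],\qquad \mathcal J=\mathcal U\cap\mathcal Q.$$

Then $\mathcal J$ is a homogeneous ideal of $\mathcal U$.

**Lemma 3.1** *A polynomial $p$ on $Z$ is the restriction of an element of $\mathcal H$ if and only if $(u(\partial)p)(0)=0$ for all $u\in\mathcal J$. This is equivalent to $u(\partial)p=0$ for all $u\in\mathcal J$.*

**Proof** The Fischer pairing $[u,t]=(u(\partial)t)(0)$ is an inner product on polynomials. Different degrees are orthogonal, and $\mathcal H$ and $\mathcal Q$ are orthogonal complements. In each degree it induces a perfect pairing between $\mathcal U$ and the polynomials on $Z$. The annihilator of $\mathcal H|_Z$ under this pairing is $\mathcal U\cap\mathcal Q$, which gives the first claim. The second follows because $\mathcal J$ is an ideal. ■

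Let $E=(|y_i-y_j|^2)_{0\le i,j\le m}$ be the matrix of squared distances.

**Lemma 3.2**

*a) $\mathcal J=0$ if and only if $m<d$.*

*b) The $O(d)$-invariant part of $\mathcal J$ is generated, over the invariants in $\mathcal U$, by the minors of $E$ of size $d+1$.*

*c) For $d=m=2$, the whole ideal $\mathcal J$ is generated by $|y_0-y_1|^2|y_0-y_2|^2|y_1-y_2|^2$.*

**Proof** Extend $|y|^2$ to $\mathbb C^d$ as a polynomial. By translation invariance, $u\in\mathcal J$ vanishes at every complex configuration for which some $c\in\mathbb C^d$ satisfies

$$|y_i-c|^2=0\qquad\text{for all } i. \tag{4}$$

Let $m<d$, and take real affinely independent points $y_i$. They have a circumcenter $c_0$ in their affine hull and a circumradius $r$, and the hull has a unit normal $v$. Then $c=c_0+\mathbf irv$ solves (4). These configurations are dense among the real ones, so $u=0$.

Let $m\ge d$. Modulo $\mathcal Q$, the matrix $E$ is $-2$ times the Gram matrix of the $y_i$, which has rank at most $d$. So its minors of size $d+1$ lie in $\mathcal J$. A principal minor is nonzero at a regular simplex. This proves a).

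For b) we use the fundamental theorems for $O(d)$ (Weyl, 1946). The invariants are polynomials in the entries of the Gram matrix, and the relations among these entries are generated by the minors of size $d+1$. Applied to the differences $y_i-y_0$, the first statement shows that an invariant $u\in\mathcal J$ equals $\varphi(E)$, where $\varphi$ is a polynomial in the off-diagonal entries. Reduction modulo $\mathcal Q$ gives

$$\varphi\big((-2\,y_i\cdot y_j)_{i\ne j}\big)=\sum_i|y_i|^2w_i,$$

and by averaging we may take the $w_i$ invariant. Hence, for a generic symmetric matrix $S$, the polynomial $\varphi(-2S)$ lies in the ideal generated by the diagonal entries and the minors of size $d+1$. Substituting $S=-E/2$ proves b).

For c), choose complex linear coordinates in which $|y|^2=\zeta\eta$. On the hyperplane $\zeta_0=\zeta_1$, the point $c=(\zeta_0,\eta_2)$ solves (4). By symmetry, each $u\in\mathcal J$ is divisible by all six forms $\zeta_i-\zeta_j$ and $\eta_i-\eta_j$, $i<j$. Their product is the stated polynomial. It equals $\frac12\det E$ and so lies in $\mathcal J$. ■

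### 3.2 Arbitrary Nonlinearities

Let $\mathcal I_M$ be the set of images with $|I|\le M$ whose Fourier transform is supported in the ball of radius $M$. A filter $F$ is *approximable* if, for all $M$ and $\varepsilon>0$, some harmonic filter $F'$ with continuous $\mathbf f$ satisfies

$$\|F(I)-F'(I)\|_\infty\le\varepsilon\qquad\text{for all }I\in\mathcal I_M.$$

The features are bounded on $\mathcal I_M$, so $\mathbf f$ may be taken to be a polynomial. Its degree may grow as $\varepsilon\to0$, so we need an identity that holds for all degrees at once.

Fix $u\in\mathcal J$ and $\Psi(\mathbf k)=\prod_{i=0}^m\Psi_i(k_i)$ with $\Psi_i\in C_c^\infty(\mathbb R^d)$. Expanding $u$ in monomials gives a finite sum

$$w(\mathbf y):=\int e^{|\mathbf k|^2/2}\,(u(\partial)\Psi)(\mathbf k)\,e^{\mathbf i\mathbf k\cdot\mathbf y}\,d\mathbf k=\sum_r\prod_{i=0}^m w_{r,i}(y_i),$$

where the $w_{r,i}$ are band-limited Schwartz functions. Let $\mathcal S$ be the finite dimensional space spanned by their real and imaginary parts. Derivatives in complex directions are defined by multilinearity.

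**Lemma 3.3** *If $F$ is approximable, and is smooth as a map from $\mathcal S$ to the bounded functions, then for all $I\in\mathcal S$*

$$\sum_r\int w_{r,0}(y_0)\;D^mF(I)[w_{r,1},\dots,w_{r,m}](y_0)\,dy_0=0. \tag{5}$$

**Proof** First let $F$ be a harmonic filter with polynomial $\mathbf f$. By the chain rule in (1), the left side of (5) is

$$\int\!\!\int w(\mathbf y)\,T_c(y_0-c,\dots,y_m-c)\,d\mathbf y\,dc,$$

where $T_c\in\mathcal B_0^{\otimes N}$ has the bounded coefficients $D^m\mathbf f(\mathbf x_c)$. Write $T_c=t_c(-\partial)\gamma^{\otimes N}$. By (3) and integration by parts, the inner integral is

$$\int\Psi(\mathbf k)\;u(-\partial)\Big(e^{\mathbf ic\cdot\sum_ik_i}\,t_c(\mathbf i\mathbf k)\Big)\,d\mathbf k.$$

Since $u\in\mathcal U$, the operator commutes with the exponential factor. Since $u\in\mathcal Q$, it annihilates $t_c(\mathbf i\mathbf k)$. So (5) holds.

Equation (5) is a linear differential equation with constant coefficients for the functions $I\mapsto\int w_{r,0}F(I)$ on $\mathcal S$. It passes to locally uniform limits in the sense of distributions. Every bounded subset of $\mathcal S$ lies in some $\mathcal I_M$, and the lemma follows. ■

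**Theorem 3.4 (Range of Harmonic Filters)** *A Volterra filter of order $m$ with symbol $s$ is approximable if and only if $u(\partial)s=0$ for all $u\in\mathcal J$. In particular:*

*a) If $m<d$, every Volterra filter of order $m$ is approximable.*

*b) If $m\ge d$, an $O(d)$-equivariant Volterra filter of order $m$ is approximable if and only if $s$ is annihilated by all minors of size $d+1$ of the operator matrix*

$$\big(|\partial_{k_i}-\partial_{k_j}|^2\big)_{0\le i,j\le m}.$$

**Proof** Let $F_\nu$ be approximable. The left side of (5) equals

$$m!\int\!\!\int w(y_0,y_0+z_1,\dots,y_0+z_m)\,d\nu\,dy_0=m!\,(2\pi)^d\int_Z s\;u(\partial)\Psi\;dk_1\cdots dk_m.$$

Choose $\Psi_1,\dots,\Psi_m$ freely, and let $\Psi_0=1$ on a sufficiently large ball. Integration by parts on $Z$ shows that $u(-\partial)s$ is orthogonal to all product test functions, so it is zero. As $\mathcal J$ is homogeneous, necessity follows.

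For sufficiency we use the approximation theorem of Ehrenpreis and Malgrange (Hörmander, 1990, Section 7.6). It states that every smooth solution on $\mathbb R^n$ of a finite system $P_j(\partial)s=0$ with constant coefficients is a limit, locally uniformly with all derivatives, of sums of exponential polynomial solutions.

Take for the $P_j$ homogeneous generators of $\mathcal J$, or in case b) the minors. Because the $P_j$ are homogeneous, each homogeneous Taylor term of an entire solution is again a solution. So there are polynomial solutions $p_n\to s$ in $C^\infty(Z)$. By averaging we make them symmetric in $k_1,\dots,k_m$.

In case b) we also make them $O(d)$-invariant. Then $[u,p_n]$ is unchanged when $u\in\mathcal J$ is averaged over $O(d)$, and so it vanishes by Lemma 3.2 b).

In all cases Lemma 3.1 gives $p_n(\mathbf k)=t_n(\mathbf i\mathbf k)|_Z$ with $t_n\in\mathcal H\otimes\mathbb C$. Thus $p_n$ is the symbol of a complex harmonic filter $F_{\nu_n}$.

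Fix $M$, and let $\chi\in C_c^\infty(Z)$ be even and equal to one near the set $|k_1|,\dots,|k_m|\le M$. On $\mathcal I_M$, the measure $\nu-\nu_n$ defines the same filter as the density with Fourier transform $\chi\,e^{-|\mathbf k|^2/2}(s-p_n)$. This density tends to zero in the Schwartz space, hence in $L^1$. So $F_{\nu_n}\to F_\nu$ uniformly on $\mathcal I_M$, and we take real parts. Statement a) follows from Lemma 3.2 a). ■

The threshold is already visible for gray value transformations.

**Corollary 3.5** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous. The filter $I\mapsto\sigma\circ I$ is approximable if and only if $\sigma$ is a polynomial of degree less than $d$.*

**Proof** Constant outputs are harmonic filters, and $I\mapsto I^m$ is the Volterra filter with $\nu=\delta_0$. So sufficiency follows from Theorem 3.4 a).

The functions $\sigma$ with an approximable filter form a linear space that is closed under locally uniform limits. It is also closed under shifts, since adding a constant to $I$ adds a fixed vector to every $\mathbf x_c$. It is therefore closed under mollification, and it suffices to show $\sigma^{(d)}(0)=0$ for its smooth members.

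Apply (5) with $m=d$ at $I=0$. Its left side is $\sigma^{(d)}(0)/d!$ times the left side for the filter $I^d$, whose symbol is $e^{|\mathbf k|^2/2}$. If $\sigma^{(d)}(0)\ne0$, the necessity argument above gives $u(\partial)e^{|\mathbf k|^2/2}=0$ on $Z$ for some homogeneous $0\ne u\in\mathcal J$. But

$$u(\partial)e^{|\mathbf k|^2/2}=\big(u(\mathbf k)+\text{terms of lower degree}\big)\,e^{|\mathbf k|^2/2},$$

and a nonzero translation invariant polynomial cannot vanish on $Z$. ■

## 4. The Number of Radial Profiles

Let $q_d(m,L)$ be the least number of profiles of an $(m,L)$-complete bank.

**Theorem 4.1 (Number of Profiles)** *Let $L\ge1$. If $m<d$, then $q_d(m,L)=1$. If $m\ge d$, there is a constant $c_{d,m}>0$ such that*

$$c_{d,m}\,L^{1-d/(m+1)}\;\le\;q_d(m,L)\;\le\;(m+1-d)\,(mL)^{1-d/(m+1)}+1.$$

*The upper bound is attained by equally spaced thin rings, the same for all angular frequencies. This bank reproduces every Volterra filter of order $m$, equivariant or not, on polynomial images of degree at most $L$.*

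By Remark 2.1, the same bounds hold with any closed subgroup in place of $O(d)$.

For $m<d$ the harmonic bank suffices. Indeed,

$$\int u\;t(-\partial)\gamma^{\otimes N}\,d\mathbf y=[u*\gamma^{\otimes N},t]. \tag{6}$$

If $u$ is invisible, this gives $u*\gamma^{\otimes N}\in\mathcal J=0$. Convolution with $\gamma^{\otimes N}$ preserves leading terms, so $u=0$ and Lemma 2.3 a) applies.

From now on $m\ge d$, and we put $\kappa=N-d\ge1$.

### 4.1 The Lower Bound

**Proposition 4.2** *An $(m,L)$-complete bank with $q$ profiles satisfies $q^N\ge cL^\kappa$, where $c>0$ depends only on $d$ and $m$.*

**Proof** Let $D=\dim O(d)$. We use the fact that a finitely generated, positively graded algebra of Krull dimension $r$ has $\Theta(L^r)$ linearly independent elements of degree at most $L$.

The $O(d)$-invariants in $\mathcal U$ are the invariants of $m\ge d$ vectors, and have Krull dimension $md-D$. Passing to invariants of the finite permutation group preserves this dimension. So the polynomials in $\mathcal U_L$ with the symmetries of Lemma 2.3 b) form a space of dimension at least $c_1L^{md-D}$.

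We count the conditions for such a $u$ to be invisible. For $\mathbf j\in\{1,\dots,q\}^N$, define a linear map $T_{\mathbf j}:\mathcal H\to\mathcal B^{\otimes N}$ by

$$\prod_i h_i(y_i)\;\mapsto\;\prod_iR_{\ell_i,j_i}(|y_i|)\,h_i(y_i/|y_i|),$$

where $h_i$ is harmonic and homogeneous of degree $\ell_i$. These maps commute with $O(d)$, and their images span $\mathcal B^{\otimes N}$.

If $\sum_i\ell_i>L$, every monomial of $u$ has degree less than $\ell_i$ in some $y_i$, so its integral against this product vanishes. Moreover, $\int u\,T_{\mathbf j}(t)$ is unchanged when $t$ is averaged over $O(d)$. Invisibility therefore amounts to at most $q^Na(L)$ linear conditions, where $a(L)$ is the dimension of the invariants of degree at most $L$ in $\mathcal H\cong\mathbb R[\mathbf y]/\mathcal Q$.

The complex zero set of $\mathcal Q$ is $\mathcal C^N$, where $\mathcal C=\{y\in\mathbb C^d:|y|^2=0\}$. Its components have dimension $N(d-1)$. On each of them the generic orbit of $O(d,\mathbb C)$ has dimension $D$. For $d\ge3$ this holds because $\mathcal C$ is irreducible and $N$ generic vectors of $\mathcal C$ span $\mathbb C^d$. For $d=2$ it holds because every nonzero vector of $\mathcal C$ has a one dimensional orbit.

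The quotient map is surjective and constant on orbits. So the ring of invariants has Krull dimension at most $N(d-1)-D$, and $a(L)\le c_2L^{N(d-1)-D}$.

By Lemma 2.3 b), completeness requires at least as many conditions as unknowns:

$$q^Nc_2L^{N(d-1)-D}\ge c_1L^{md-D}.$$

Since $md-N(d-1)=\kappa$, the claim follows. ■

### 4.2 A Zero Estimate

For the upper bound we must show that the conditions imposed by the rings are sufficiently independent. We use a tool from transcendental number theory. It goes back to Masser (1981), and the following form is the case of the additive group in Philippon (1986, Théorème 2.1); see also Waldschmidt (2000, Chapter 5).

**Theorem 4.3 (Zero Estimate)** *Let $\Sigma\subset\mathbb C^\kappa$ be finite with $0\in\Sigma$, and let $L\ge1$. Suppose that a nonzero polynomial of degree at most $L$ vanishes on all sums of $\kappa$ elements of $\Sigma$. Then there is a complex subspace $W\ne\mathbb C^\kappa$ such that $\Sigma$ meets at most $L^{\kappa-\dim W}$ cosets of $W$.*

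For unit vectors $\theta=(\theta_0,\dots,\theta_m)$ put

$$\Lambda_\theta=\{(\theta_0\cdot v,\dots,\theta_m\cdot v):v\in\mathbb R^d\}\subset\mathbb R^N.$$

This is the space of first order changes of the distances $|\theta_i-c|$ when the center $c$ moves away from the origin. A subspace of $\mathbb R^N$ is *rational* if it is spanned by rational vectors.

**Lemma 4.4** *For a dense set of $\theta\in(S^{d-1})^N$, the vectors $\theta_0,\dots,\theta_{d-1}$ are linearly independent and*

$$\dim(U\cap\Lambda_\theta)\le\frac dN\dim U\qquad\text{for every rational }U\subset\mathbb R^N.$$

**Proof** For fixed $U$, the number $\dim(U+\Lambda_\theta)$ is the rank of a matrix that depends analytically on $\theta$. The manifold $(S^{d-1})^N$ is connected, so this rank is maximal on a dense open set. By Baire's theorem, on a dense set of $\theta$ it is maximal for all rational $U$ at once and the first $d$ vectors are independent.

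On this set,

$$\psi(U)=\dim(U\cap\Lambda_\theta)-\frac dN\dim U$$

does not depend on $\theta$. Signed permutations of the coordinates preserve the family of spaces $\Lambda_\theta$, so they preserve $\psi$.

We conclude with a standard submodularity argument (compare Aka et al., 2018). Linear algebra gives

$$\psi(U+U')+\psi(U\cap U')\ge\psi(U)+\psi(U').$$

So the sum of two maximizers of $\psi$ is a maximizer, and there is a unique largest one. It is invariant under signed permutations, which act irreducibly on $\mathbb R^N$. It is therefore $0$ or $\mathbb R^N$, and in both cases $\psi=0$. ■

For the next two statements, let $S=\lfloor L^{\kappa/N}\rfloor$, $q=\kappa S+1$ and $A=\{0,\dots,q-1\}^N$.

**Lemma 4.5** *Let $\theta$ be as in Lemma 4.4, and let $\pi:\mathbb R^N\to\mathbb R^\kappa$ be linear with kernel $\Lambda_\theta$. No nonzero polynomial of degree at most $L$ vanishes on $\pi(A)$.*

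**Proof** Otherwise Theorem 4.3 applies to $\Sigma=\pi(\{0,\dots,S\}^N)$ and gives a subspace $W$. Let $U$ be the real span of the rational vectors that $\pi$ maps into $W$, and let $r=\dim U$. Since $\pi$ is onto and $W$ is proper, $r<N$. By Lemma 4.4,

$$\dim W\ge\dim\pi(U)\ge r\kappa/N.$$

Choose $N-r$ coordinate vectors that are independent modulo $U$. Their combinations with coefficients in $\{0,\dots,S\}$ are mapped to distinct cosets of $W$. Hence

$$(S+1)^{N-r}\le L^{\kappa-\dim W}\le L^{\kappa(N-r)/N},$$

which contradicts $S+1>L^{\kappa/N}$. ■

### 4.3 Equally Spaced Rings

**Proposition 4.6** *For all but finitely many $\varepsilon>0$, no nonzero $u\in\mathcal U_L$ vanishes on all configurations with*

$$|y_0|,\dots,|y_m|\in\{1,\,1+\varepsilon,\,\dots,\,1+(q-1)\varepsilon\}.$$

**Proof** We first treat small $\varepsilon$. Suppose that such polynomials $u_\varepsilon$ exist along a sequence $\varepsilon\to0$. After normalizing and passing to a subsequence, $u_\varepsilon\to u\ne0$ in $\mathcal U_L$.

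Fix $\theta$ as in Lemma 4.4. For $a\in\mathbb R^N$, let $v(a)$ solve $\theta_i\cdot v=-a_i$ for $i<d$, and put

$$\pi(a)=\big(a_i+\theta_i\cdot v(a)\big)_{i=d,\dots,m}.$$

The kernel of $\pi$ is $\Lambda_\theta$.

Let $a\in A$. By the inverse function theorem, for small $\varepsilon$ there is a center $c=\varepsilon v(a)+O(\varepsilon^2)$ with $|\theta_i-c|=1+\varepsilon a_i$ for $i<d$. The remaining equations

$$|(1+\varepsilon\tau_i)\theta_i-c|=1+\varepsilon a_i,\qquad i=d,\dots,m,$$

then have a solution $\tau=\pi(a)+O(\varepsilon)$. By translation invariance, this $\tau$ is a zero of

$$p_\varepsilon(\tau)=u_\varepsilon\big(\theta_0,\dots,\theta_{d-1},(1+\varepsilon\tau_d)\theta_d,\dots,(1+\varepsilon\tau_m)\theta_m\big).$$

By Lemma 4.5, evaluation at the points $\pi(a)$ is injective on polynomials of degree at most $L$. This remains true after a small perturbation of the points. So $p_\varepsilon=0$ identically for small $\varepsilon$, that is,

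$$u_\varepsilon(\theta_0,\dots,\theta_{d-1},r_d\theta_d,\dots,r_m\theta_m)=0\qquad\text{for all real }r_d,\dots,r_m.$$

The same identity holds for the limit $u$. The admissible $\theta$ are dense, so $u$ vanishes whenever $y_0,\dots,y_{d-1}$ are unit vectors. By the implicit function theorem, any $d$ points close to $d$ independent unit vectors lie on some sphere of radius one. Translation invariance now shows that $u$ vanishes on an open set, a contradiction.

Finally, the assertion for a given $\varepsilon$ says that the values of a basis of $\mathcal U_L$ at the configurations $((1+\varepsilon a_i)\theta_i)_i$ form a matrix of full column rank. Its maximal minors are polynomials in $\varepsilon$. We have shown that one of them is nonzero, so there are only finitely many exceptions. ■

**Proof of Theorem 4.1** Only the upper bound remains. Apply Proposition 4.6 with $mL$ in place of $L$, and write $r_j=1+j\varepsilon$ for the resulting radii. On a product of spheres, an element of $\mathcal U_{mL}$ is a combination of products of spherical harmonics $Y_i$ of degree at most $mL$. So finitely many functionals

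$$u\mapsto\int u(r_{a_0}\theta_0,\dots,r_{a_m}\theta_m)\prod_iY_i(\theta_i)\,d\theta$$

separate the points of $\mathcal U_{mL}$.

Take as profiles smooth nonnegative bumps $R_j$ around $r_j$ with $\int R_j(r)r^{d-1}dr=1$. As their widths tend to zero, the corresponding functionals $u\mapsto\int uT$ converge to those above. For sufficiently thin bumps they still separate points, and Lemma 2.3 a) completes the proof. ■

## 5. Applications

We apply the results to the quadratic filter in the plane and to the most obvious way of enlarging its bank.

### 5.1 Quadratic Filters for Planar Images

The experiments of Reisert and Burkhardt (2007, Section 5.2) use $d=2$ and a kernel of degree two. This is the first case in which an obstruction occurs. By Theorem 3.4, all linear Volterra filters are approximable. By Lemma 3.2 c), a quadratic one, with or without rotational symmetry, is approximable exactly when

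$$\Delta_{k_1}\,\Delta_{k_2}\,|\nabla_{k_1}-\nabla_{k_2}|^2\,s=0. \tag{7}$$

Let $J=\gamma*I$, and let $P$ be a symmetric bilinear differential operator with constant coefficients and characteristic polynomial $p(k_1,k_2)$. The filter $\gamma*P(J,J)$ has the symbol $p(\mathbf ik_1,\mathbf ik_2)$. If each term of $P$ has at most five derivatives in total, then (7) holds, and by Lemma 3.1 the filter is exactly a harmonic filter.

This fails with six derivatives. The equivariant filter

$$I\mapsto\gamma*(\Delta J\cdot\Delta^2J)$$

has the symbol $-\frac12(|k_1|^2|k_2|^4+|k_1|^4|k_2|^2)$, for which the left side of (7) is $-256$. Neither additional angular frequencies nor a different continuous matrix kernel can make it approximable.

### 5.2 Laguerre–Gauss Profiles

The natural enlargement of the harmonic bank is the span of the functions $|y|^{2j}h\gamma$ with $h$ harmonic and $0\le j<q$. It does not achieve the saving of Theorem 4.1.

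**Proposition 5.1** *For $m\ge d$, this bank is $(m,L)$-complete only if $q>L/(4(d+1)^2)$.*

**Proof** For homogeneous harmonic $h$, the function $\Delta^j(h\gamma)$ is $h\gamma$ times a polynomial of exact degree $j$ in $|y|^2$. So every element of the bank has the form $t(-\partial)\gamma$ with $\Delta^qt=0$.

Let $C=\det(|y_i-y_j|^2)_{0\le i,j\le d}$. It lies in the ideal generated by $|y_0|^2,\dots,|y_d|^2$. Hence $C^{2(d+1)q}$ lies in the ideal generated by the $|y_i|^{2q}$. So does the sum $v$ of its images under all permutations of $y_1,\dots,y_m$. This sum is nonzero, since its terms are nonzero squares, and it has degree $4(d+1)^2q$.

Put $u=e^{-\Delta/2}v$, with the Laplacian taken in all variables. Then $u$ has the same degree and invariances as $v$, and $u*\gamma^{\otimes N}=v$. By (6), $u$ is invisible. Lemma 2.3 b) gives the claim. ■

## 6. Conclusion and Outlook

The overlap of neighborhoods fully compensates for a single Gaussian profile below Volterra order $d$. From order $d$ on, harmonic filters satisfy differential identities that no choice of nonlinearity removes. With freely chosen profiles, the overlap still saves a factor of order $L^{d/(m+1)}$ over a complete local description, and this saving is optimal.

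Our results concern the continuous domain and a single nonlinear stage. Theorem 4.1 is a statement about exact reproduction and gives no bound on the size of the weights. It would be useful to know whether the same exponent can be reached with well conditioned weights, and how the obstructions change on a pixel grid.
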